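# A Dichotomy for Operational Consistent Query Answering under Uniform Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In operational consistent query answering, an inconsistent database is repaired by a sequence of deletions. The uniform-sequences semantics scores a candidate answer by the fraction of complete sequences whose result entails it. Calautti, Livshits, Pieris and Schneider gave a fully polynomial-time randomized approximation scheme (FPRAS) for this fraction under primary keys. They left keys and functional dependencies (FDs) open, and conjectured that keys can already rule out an FPRAS.

We classify, in data complexity, every set of FDs and every conjunctive query, including queries with self-joins and constants. If the FDs have a left-hand-side chain up to equivalence, then every query admits an FPRAS. Otherwise, unless RP = NP, only the trivial queries do: those that are unsatisfiable over consistent databases, and those that mention only unconstrained relations. The same holds for approximation schemes with additive error. In particular, the conjecture is true for two keys on a binary relation, and a query can be inapproximable without mentioning the relation that breaks the chain condition. Unless RP = NP, the chain condition also determines whether repairing sequences can be efficiently counted and sampled.

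## 1 Introduction

Consistent query answering (CQA) evaluates a query over an inconsistent database by looking at its repairs [2]. A quantitative version asks for the fraction of repairs that entail an answer. This fraction is hard to compute, but it admits an FPRAS for conjunctive queries under primary keys [4]. More generally, it does so under FDs whose left-hand sides form a chain [7].

Calautti, Libkin and Pieris [5] proposed an *operational* framework with the aim of making such approximations more widely available. A repair is built one operation at a time, and a distribution over these processes gives each answer a probability. Calautti, Livshits, Pieris and Schneider [6] then studied three canonical distributions: uniform over repairs, uniform over complete sequences of operations, and uniform over the operations available at each step. Their central question was how far beyond primary keys one can go.

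The least was established for uniform sequences. The authors of [6] proved ♯P-hardness and gave an FPRAS for primary keys. They left keys and FDs open, and conjectured that some set of keys and some query admit no FPRAS unless RP = NP. Their later work on combined complexity [8] also concerns primary keys.

This semantics has a feature that drives our results: unrelated conflicts influence each other, because their operations can be interleaved. Suppose that three facts share a key value, and that the database also contains $k$ unrelated conflicts of two facts each. A given one of the three facts then survives with probability

$$\frac{2(k+3)}{9k+24}.$$

A local query can therefore measure how many operations are spent on the rest of the database.

We answer the question of [6] completely for uniform sequences. Our findings, all in data complexity, are as follows.

1. If the FDs have a left-hand-side chain up to equivalence, then complete sequences can be counted and sampled in polynomial time, and every conjunctive query admits an FPRAS.
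2. For every other set of FDs, unless RP = NP, no conjunctive query admits an FPRAS or even an additive approximation scheme, apart from the two trivial kinds named in the abstract. This proves the conjecture of [6].
3. For those sets of FDs, unless RP = NP, the number of complete sequences of a database $D$ cannot be efficiently approximated within a factor $2^{|D|^{1-\epsilon}}$. Nor can the sequences be efficiently sampled within total variation distance $1/3$.

The chain condition comes from Livshits, Kimelfeld and Wijsen [13], who showed that it governs the *exact* counting of classical repairs. The two structural facts about it that we use go back to their work, and we include short proofs. Our FPRAS follows the plan of [6], which combines a sampler with a lower bound.

On the negative side, the closest work is that of Arenas, Schild and Subercaseaux [3], who prove that counting the connected edge orderings (shellings) of a bipartite graph is ♯P-complete. Like them, we attach a root to the incidence graph of a covering problem, and use pendant edges and the hook-length formula. Their reductions interpolate exact values and do not address approximation. Our argument must tolerate errors, allow many survivors and deletions of pairs, and work through an arbitrary fixed query.

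## 2 Preliminaries

**Databases and Dependencies.** A database is a finite set of facts over a fixed schema. We write $\mathsf{att}(R)$ for the attributes of a relation name $R$. Two $R$-facts violate the FD $R:X\to Y$ if they agree on $X$ but not on $Y$. The FD is a *key* if $X\cup Y=\mathsf{att}(R)$. A set of *primary keys* has at most one key per relation name.

Fix a set $\Sigma$ of FDs. The *conflict graph* of a database $D$ has the facts of $D$ as vertices, and an edge between any two that violate an FD of $\Sigma$. The database is *consistent* if this graph has no edges.

A set $W\subseteq\mathsf{att}(R)$ is *closed* if $X\subseteq W$ implies $Y\subseteq W$ for every $R:X\to Y$ in $\Sigma$. We write $W^+$ for the least closed superset of $W$. Two $R$-facts conflict exactly when the set of attributes on which they agree is not closed. We call $R$ *constrained* if $\Sigma$ contains an FD $R:X\to Y$ with $Y\not\subseteq X$.

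We call $\Sigma$ a *chain* if, for each relation name, its FDs are equivalent to a set of FDs whose left-hand sides are totally ordered by inclusion. This can be tested in polynomial time [13].

**Conjunctive Queries.** A conjunctive query (CQ) has the form $\mathrm{Ans}(\bar x)\ \text{:-}\ R_1(\bar y_1),\dots,R_q(\bar y_q)$. Constants and repeated relation names are allowed. Its set of answers $Q(D)$ is defined via homomorphisms, as usual.

We call $Q$ *$\Sigma$-trivial* if it has no answer over any consistent database, or if it mentions no constrained relation name. The first condition can be tested by chasing $Q$ with $\Sigma$.

**Approximations.** An FPRAS for a function with value $v$ runs in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$, and has error at most $\epsilon v$ with probability at least $1-\delta$. An *additive scheme* is defined in the same way with error at most $\epsilon$. For probabilities, every FPRAS is an additive scheme.

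An algorithm *approximates $v$ within a factor $\lambda$* if its output lies in $[v/\lambda,\lambda v]$ with probability at least $3/4$.

## 3 Uniform Sequences

We recall the definitions of [6]. An operation $-F$ deletes a non-empty set $F$ of facts. It is *justified* if $F\subseteq\{f,g\}$ for two conflicting facts $f,g$ of the current database. A *complete repairing sequence* of $D$ is a sequence $s$ of justified operations whose result $s(D)$ is consistent. Let $\mathsf{CRS}(D,\Sigma)$ be the set of these sequences, and let

$$\mathsf{srfreq}_{\Sigma,Q}(D,\bar c)=\frac{|\{s\in\mathsf{CRS}(D,\Sigma): \bar c\in Q(s(D))\}|}{|\mathsf{CRS}(D,\Sigma)|}.$$

Operational CQA under uniform sequences, written $\mathsf{OCQA}(\Sigma,M^{\mathsf{us}}_\Sigma,Q)$ in [6], is the following problem.

| PROBLEM | $\mathsf{SRFreq}(\Sigma,Q)$ |
|---|---|
| INPUT | A database $D$ and a tuple $\bar c$ of constants of $D$. |
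| OUTPUT | $\mathsf{srfreq}_{\Sigma,Q}(D,\bar c)$. |

**Main Results.** The first theorem classifies all instances of this problem.

**Theorem 3.1.** *Consider a set $\Sigma$ of FDs and a CQ $Q$.*

1. *If $\Sigma$ is a chain or $Q$ is $\Sigma$-trivial, then $\mathsf{SRFreq}(\Sigma,Q)$ admits an FPRAS.*
2. *Otherwise, unless* RP = NP, *$\mathsf{SRFreq}(\Sigma,Q)$ admits no additive scheme, and hence no FPRAS.*

For example, item (2) applies to the keys $A\to B$ and $B\to A$ on $R(A,B)$ with the query $\mathrm{Ans}()\ \text{:-}\ R(x,y)$. The second theorem concerns the sequences themselves.

**Theorem 3.2.** *Consider a set $\Sigma$ of FDs.*

1. *If $\Sigma$ is a chain, then we can compute $|\mathsf{CRS}(D,\Sigma)|$, and sample uniformly from $\mathsf{CRS}(D,\Sigma)$, in polynomial time.*
2. *Otherwise, unless* RP = NP, *no randomized polynomial-time algorithm approximates $|\mathsf{CRS}(D,\Sigma)|$ within a factor $2^{|D|^{1-\epsilon}}$, for any fixed $0<\epsilon<1$. Moreover, none samples from $\mathsf{CRS}(D,\Sigma)$ within total variation distance $1/3$ of uniform.*

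As in [6], a uniform sampler may make choices with rational probabilities. Fair coins simulate these with exponentially small error.

**Histories.** It is convenient to read repairing sequences backwards.

**Definition 3.3 (History).** A *history* of a graph $G$ is a partition $(I;F_1,\dots,F_\ell)$ of its vertices, where $I$ is a possibly empty independent set and each *block* $F_j$ is either

- a *pair*, consisting of the two ends of an edge, or
- a *singleton* that has a neighbor in $I\cup F_1\cup\dots\cup F_{j-1}$.

We call $I$ the *result* and $\ell$ the *length*.

The map $(I;F_1,\dots,F_\ell)\mapsto(-F_\ell,\dots,-F_1)$ is a bijection from the histories of the conflict graph of $D$ to $\mathsf{CRS}(D,\Sigma)$, and it preserves results. We thus speak of histories of $D$. Two facts are used repeatedly.

- **Interleaving.** A history of a disjoint union consists of one history for each part, together with an interleaving. For lengths $\ell_1,\dots,\ell_m$ there are $(\sum_i\ell_i)!/\prod_i\ell_i!$ interleavings.
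- **Reinsertion.** Erase a given set $W$ from a history of an $n$-vertex graph, dropping the blocks that become empty. At most $(2n+2)^{|W|}$ histories leave the same remainder. Indeed, the vertices can be put back one at a time, each into the result, an existing block, or a new block.

The next three sections present the steps of the argument. The proofs of the lemmas are in the appendix.

## 4 The Approximable Side

We establish item (1) of both theorems. If $Q$ is $\Sigma$-trivial, then the answer is always $0$, or is obtained by evaluating $Q$ over $D$. So assume that $\Sigma$ is a chain.

**Step 1: Efficient Sampler.** The conflict graphs of a chain are built from single vertices by disjoint unions and joins. Dynamic programming over this construction gives the following.

**Lemma 4.1.** *If $\Sigma$ is a chain, then $|\mathsf{CRS}(D,\Sigma)|$ is computable in polynomial time.*

The sampler of [6] now applies. At an inconsistent $D'\subseteq D$, choose the justified operation $-F$ with probability $|\mathsf{CRS}(D'\setminus F,\Sigma)|/|\mathsf{CRS}(D',\Sigma)|$. These probabilities telescope, which proves Theorem 3.2(1).

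**Step 2: Polynomial Lower Bound.** The lower bound needs no assumption on the FDs.

**Lemma 4.2.** *For every set $\Sigma$ of FDs and every CQ $Q$ with $q$ atoms, $\mathsf{srfreq}_{\Sigma,Q}(D,\bar c)$ is either $0$ or at least $(2|D|+2)^{-(q+1)}$.*

By the Chernoff bound, averaging over $O((2|D|+2)^{q+1}\epsilon^{-2}\log(2/\delta))$ samples is an FPRAS. This proves Theorem 3.1(1).

## 5 A Hard Ratio

By Lemma 4.2, hardness cannot come from very small probabilities. We instead identify a polynomially bounded ratio that is hard to approximate, and later show that every non-trivial query can measure it.

The *seeds* of a history are the elements of its result and its pairs. If $G$ has $n\ge1$ vertices, then every history has a seed, and a history with $j$ seeds has length $n-j$. Let $N_j(G)$ be the number of histories with $j$ seeds. For connected $G$, put

$$\rho(G)=\frac{N_2(G)}{N_1(G)},\qquad K=(2n+2)^{29}.$$

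We omit $G$ when it is clear. In graphs of small diameter, each extra seed gains at most a polynomial factor.

**Lemma 5.1.** *If $G$ has diameter at most $11$, then $N_{j+1}\le K^jN_1$ for all $j\ge0$.*

Call an $n$-vertex graph $G$ *admissible* if it is given as the line graph of a simple bipartite graph, has diameter at most $11$, and satisfies $\rho(G)\ge18n$.

**Proposition 5.2.** *Unless* RP = NP, *neither $\rho$ nor $N_1$ can be approximated within any constant factor in randomized polynomial time on admissible graphs.*

We reduce from vertex cover. There is an $\eta>0$ such that approximating the vertex cover number $\tau(\Gamma)$ of a cubic graph $\Gamma$ within a factor $1+\eta$ is NP-hard [1, 9]. We also use that NP ⊆ BPP implies RP = NP [12].

**Step 1: Rooted Orderings.** For a graph $B$ and a vertex set $S$, an ordering of the edges is *$S$-rooted* if every edge meets $S$ or an earlier edge. Let $z(B,S)$ be the fraction of orderings that are $S$-rooted.

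Let $\Gamma$ be a cubic graph with vertices $1,\dots,\nu$ and $\mu=3\nu/2$ edges. Put $M=(10\nu)^c$, where $c$ is a large constant integer. For $0\le i\le\nu$, build a graph $B_i$ as follows.

- Take a root $r$, a vertex $s_j$ for each $j>i$, and a vertex $t_e$ for each edge $e$ of $\Gamma$. For $j\le i$, let $s_j$ denote $r$.
- For each $j>i$, join $r$ to $s_j$ by two paths of length two.
- For each edge $e$ and each of its ends $j$, join $t_e$ to $s_j$ by a path of length two.
- Attach $M$ pendant edges to each $t_e$.

Every path has its own middle vertex. Thus $B_i$ is simple and bipartite, and all its vertices are within distance $5$ of $r$. Let $z_i=z(B_i,\{r\})$.

**Lemma 5.3.** *With $h_i=2\mu+2\tau(\Gamma-\{1,\dots,i\})$, we have $|\log_M z_i+h_i|\le10\nu/c$.*

**Step 2: Measuring Consecutive Ratios.** Fix $i<\nu$. Let $b$ be the number of edges of $B_i$, and put $H_i=b^{17}$. The two paths between $r$ and $s=s_{i+1}$ form a cycle $C=(r,x,s,y)$.

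Obtain $B_i^*$ by replacing the edge $yr$ with $yw$, where $w$ is a new vertex, and then attaching $H_i$ pendant edges to each of $r$ and $w$. Let $G_i$ be the line graph of $B_i^*$, and let $n=b+2H_i$ be its number of vertices.

A history with one seed must connect the two large stars, and it typically uses the path $r,x,s,y,w$ before any other edge of $B_i$. This has the effect of contracting $C$, which turns $B_i$ into $B_{i+1}$. A history with two seeds can start in both stars, and then behaves like a rooted ordering of $B_i$.

**Lemma 5.4.** *The graph $G_i$ is admissible. Moreover, $N_1(G_i)$ is within a factor $75$ of $n!\,H_i^{-4}z_{i+1}$, and $\rho(G_i)$ is within a factor $700$ of $H_i^4z_i/z_{i+1}$.*

*Proof of Proposition 5.2.* Suppose that $\rho$ can be approximated within a factor $\lambda$. Reduce the failure probability by taking medians, and multiply the estimates for $G_0,\dots,G_{\nu-1}$, in the manner of [10]. By Lemma 5.4, this gives $z_0/z_\nu$ within a factor $(700\lambda)^\nu$. By Lemma 5.3, we obtain $h_0-h_\nu=2\tau(\Gamma)$ with additive error $O(\nu/c)$. Since $\tau(\Gamma)\ge\mu/3=\nu/2$, a large enough $c$ gives a factor $1+\eta$.

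Similarly, a constant-factor approximation of $N_1(G_0)$ gives $z_1$ within a constant factor. It thus gives $h_1$ with error $10\nu/c+O(1)$. This suffices, since $\tau(\Gamma-\{1\})$ differs from $\tau(\Gamma)$ by at most one. ∎

## 6 The Inapproximable Side

We now establish item (2) of both theorems. Throughout, $\Sigma$ is not a chain, $G$ is an admissible graph with $n$ vertices, and $k=K^3$. We assume that $n$ exceeds a suitable constant, since smaller graphs can be handled by brute force. Hidden constants depend only on $\Sigma$ and $Q$.

**Lemma 6.1.** *Given a simple bipartite graph $B$, we can construct in polynomial time a database $D_B$ whose conflict graph is the line graph of $B$.*

**Query Answering.** We combine $G$ with a fixed database that depends on $Q$, and with $\Theta(k)$ further conflicting facts. These facts favor long sequences, so that $G$ almost always has one seed. It has two seeds with probability $\Theta(\rho n/k)$, and more seeds are negligible. The second seed then shifts the probability of the query by a detectable amount.

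**Lemma 6.2.** *If $Q$ is not $\Sigma$-trivial, then there is an integer $a\ge0$ with the following property. Given $G$, we can compute in polynomial time a database $D$, a tuple $\bar c$ and a rational number $p_0$ such that*

$$|\mathsf{srfreq}_{\Sigma,Q}(D,\bar c)-p_0|=\Theta\!\left(\rho(G)\,n\,k^{-a-1}\right).$$

An additive scheme run with error $k^{-a-2}$ would approximate $\rho(G)$ within a constant factor in polynomial time. Theorem 3.1(2) therefore follows from Proposition 5.2.

**Counting and Sampling.** For $m\ge1$, let $D_m$ be a database whose conflict graph is the disjoint union of $m$ copies of $G$ and $k$ single edges. It exists by Lemma 6.1, since a single edge is the line graph of a two-edge path.

**Lemma 6.3.** *Let $L=m(n-1)+k$. Exactly $V=N_1^m\,3^k\,L!/((n-1)!)^m$ histories of $D_m$ have length $L$, and*

$$1+\frac{m\rho(n-1)}{L}\ \le\ \frac{|\mathsf{CRS}(D_m,\Sigma)|}{V}\ \le\ \Big(1+\frac{2\rho n}{k}\Big)^m\ \le\ 2^m.$$

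For counting, take $m=(n+2k)^{\lceil1/\epsilon\rceil}$. Then $|D_m|\le m^{1+\epsilon}$, so $|D_m|^{1-\epsilon}\le m$. An approximation as in Theorem 3.2(2) gives $V$ within a factor $4^m$. Taking an $m$-th root gives $N_1$ within a constant factor, contrary to Proposition 5.2.

For sampling, let $m$ range over $1,\dots,\lfloor k/n\rfloor$, and put $x_m=m\rho n/k$. By Lemma 6.3, a uniform sequence of $D_m$ has length $L$ with probability between $e^{-2x_m}$ and $1/(1+x_m/4)$. This is at least $0.9$ when $x_m\le1/20$, and at most $0.1$ when $x_m\ge36$.

Since $18n\le\rho\le K$, the values $x_m$ grow in steps of at most $1/20$ and eventually exceed $36$. Given a sampler with error at most $1/3$, estimate within $0.05$, for every $m$, the probability that it outputs a sequence of length $L$. The least $m$ whose estimate is below $1/2$ satisfies $1/20<x_m<37$. This determines $\rho$ within a constant factor, and Theorem 3.2(2) follows.

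## 7 Future Work

Three questions about uniform sequences remain. (i) For chains, which queries can be evaluated exactly in polynomial time? (ii) Theorem 3.1(2) excludes schemes that are polynomial in $1/\epsilon$. Which queries remain hard for a fixed additive error? (iii) What is the classification when only single facts may be deleted? Our proof of Lemma 6.2 relies on deletions of pairs.

## A Proofs of Section 4

### A.1 Proof of Lemma 4.1

**The conflict graph.** The *join* of two graphs is their disjoint union with all edges between them added. We first recall why the conflict graph is built from single vertices by disjoint unions and joins [7, 13].

Facts over different relation names do not conflict. Let the FDs over $R$ be $X_1\to Y_1,\dots,X_t\to Y_t$ with $X_1\subseteq\dots\subseteq X_t$. Consider a set of $R$-facts that agree on $X_j\cup Y_j$ for all $j<i$. Two of them that differ on $X_i$ do not conflict, while two that agree on $X_i$ and differ on $Y_i$ do. Grouping by $X_i$ thus gives a disjoint union, and grouping further by $Y_i$ gives a join. Continue with $i+1$ inside each group. After step $t$, no conflicts remain inside a group.

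**The table.** A *partial history* of a graph $G$ consists of a history of an induced subgraph, called the *core*, and an unordered partition of the other vertices into singletons and edges, called *spare* blocks. Its *type* $(\ell,q,p)$ records the length, the number of spare singletons and the number of spare pairs. The type determines whether the core is empty.

Let $T_G(\ell,q,p)$ count the partial histories of each type. The number we want is $\sum_\ell T_G(\ell,0,0)$. For a single vertex, the non-zero entries are $T(0,0,0)=T(0,1,0)=1$. For a disjoint union of $G_1$ and $G_2$, types add, and each pair of types contributes

$$\binom{\ell_1+\ell_2}{\ell_1}T_{G_1}(\ell_1,q_1,p_1)\,T_{G_2}(\ell_2,q_2,p_2).$$

**Joins.** Let $G$ be the join of $G_1$ and $G_2$. Call a partial history *one-sided* if its core does not meet both sides. Each one-sided partial history arises exactly once as follows. Choose partial histories of $G_1$ and $G_2$, of types $(\ell_i,q_i,p_i)$, at least one of which has an empty core. Then, for some $u\ge0$, match $u$ spare singletons from each side into $u$ cross pairs, in one of $\binom{q_1}{u}\binom{q_2}{u}u!$ ways.

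Now take a partial history that is not one-sided. Its result $I$ is independent, so it lies within one side. Hence there is a first block $F_j$ such that $I\cup F_1\cup\dots\cup F_j$ meets both sides. Making $F_j$ and all later blocks spare gives a one-sided partial history. We count the ways to reverse this step.

- If the core is non-empty and lies in $G_1$, then $F_j$ is any spare block that meets $G_2$. There are $q_2-u$ such singletons and $p_2+u$ such pairs. The case of $G_2$ is symmetric.
- If the core is empty, then $F_j$ is one of the $u$ cross pairs.

Once $F_j$ is added, every vertex has a neighbor in the core. If $q'$ spare singletons and $p'$ spare pairs remain, then we can append any $i$ of the former and any $i'$ of the latter, in $\binom{q'}{i}\binom{p'}{i'}(i+i')!$ ways.

All these counts, and the resulting type, depend only on a constant number of integers between $0$ and $|D|$. Summing over them gives $T_G$ in polynomial time, as all entries have $O(|D|\log|D|)$ bits. ∎

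### A.2 Proof of Lemma 4.2

If the frequency is positive, then there is a consistent $F\subseteq D$ with $|F|\le q$ and $\bar c\in Q(F)$. Given a history $(I;F_1,\dots,F_\ell)$, let $I'$ be the set of elements of $I$ that have a neighbor in $F$. Form a new history with result $(I\setminus I')\cup F$. Its blocks are the elements of $I'$ as singletons, in a fixed order, followed by the non-empty sets $F_j\setminus F$.

This is a history. Its result is independent, and every old singleton still has an earlier neighbor. Every new singleton has a neighbor in $F$.

The new history and the number $|I'|$ determine the old history with $F$ erased. By reinsertion, each image has at most $(|D|+1)(2|D|+2)^q$ preimages. The result of each image contains $F$, and the bound follows. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 5.1

Take a history $(I;F_1,\dots,F_\ell)$ with at least two seeds. Choose two seeds, taking the first from $I$ if $I\ne\emptyset$. Some connected set $W$ of at most $14$ vertices contains both. Order it as $w_1,\dots,w_t$ so that $w_1$ belongs to the first seed and every other $w_i$ has an earlier neighbor.

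Form a new history with result $(I\setminus W)\cup\{w_1\}$. Its blocks are $\{w_2\},\dots,\{w_t\}$, followed by the non-empty sets $F_j\setminus W$. The result is a subset of $I$ or a single vertex, so it is independent. Every singleton has an earlier neighbor, including any that remains from a pair. The new history has fewer seeds, since at least two were removed and one was created.

The two histories coincide once $W$ is erased. There are at most $(n+1)^{14}$ choices of $W$, so by reinsertion each image has at most $(2n+2)^{28}\le K-1$ preimages. Therefore

$$N_1+\dots+N_{j+1}\le K\,(N_1+\dots+N_j)\qquad(j\ge1),$$

and the lemma follows by induction. ∎

### B.2 Proof of Lemma 5.3

We first show that $h_i$ is the least number of edges in a connected subgraph of $B_i$ that contains $r$ and all $t_e$. A smallest such subgraph is the subdivision of a tree on $r$, the vertices $t_e$, and a set $S$ of vertices $s_j$ with $j>i$. It has $2(\mu+|S|)$ edges. The indices of $S$ must cover the edges of $\Gamma-\{1,\dots,i\}$, and every such cover gives a tree of this kind.

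Call the non-pendant edges of $B_i$ the *skeleton*, and let $d\le10\nu$ be their number. An ordering of $B_i$ is $\{r\}$-rooted exactly when its restriction to the skeleton is $\{r\}$-rooted and the first edge at each $t_e$ is a skeleton edge.

Fix an $\{r\}$-rooted ordering $e_1,\dots,e_d$ of the skeleton. Let $u_j$ be the number of vertices $t_e$ not met by $e_1,\dots,e_{j-1}$. The valid extensions of this ordering are the linear extensions of a rooted tree. That tree is the path $e_1,\dots,e_d$, with each pendant edge made a child of the first skeleton edge that it meets.

By the hook-length formula [11], the fraction of orderings that extend a rooted tree is the product of the reciprocals of its subtree sizes. Hence

$$z_i=\sum_{(e_1,\dots,e_d)}\ \prod_{j=1}^{d}\frac1{d-j+1+Mu_j}.$$

In every term, $u_j\ge1$ for all $j\le h_i$. So $z_i\le d!\,M^{-h_i}$.

For a lower bound, take one ordering that starts with an optimal tree. Its first $h_i$ factors are at least $1/(10\nu M)$, and the others are at least $1/(10\nu)$. Thus $z_i$ is within a factor $(10\nu)^{10\nu}=M^{10\nu/c}$ of $M^{-h_i}$. ∎

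### B.3 Proof of Lemma 5.4

We first relate histories to orderings. In an ordering of the vertices of a graph, call a vertex *initial* if it has no earlier neighbor. Let $O_j$ count the orderings with exactly $j$ initial vertices.

**Lemma B.1.** *Let $G$ be connected, with $n\ge2$ vertices.*

1. *$N_1=\frac32O_1$, and exactly a third of the one-seed histories have an empty result.*
2. *$N_2\le nN_1+4O_2$.*
3. *At most $nN_1+N_2/9$ two-seed histories have an empty result.*

*Proof.* (1) The one-seed histories with a non-empty result correspond bijectively to the orderings counted by $O_1$. Those with an empty result begin with their only pair. Each of them corresponds to two such orderings, so there are $O_1/2$ of them.

(2) Call a pair *anchored* if one of its vertices has a neighbor in the result or in an earlier block. An anchored pair can be split into two consecutive singletons. So at most $nN_1$ two-seed histories have an anchored pair.

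For any other two-seed history, list the result and then the blocks. This gives an ordering with exactly two initial vertices. The history is recovered by saying, for each of the two, whether it lies in the result or starts a pair.

(3) Take a two-seed history with an empty result and no anchored pair. For each of its two pairs, either keep the pair or move one of its two vertices to the result. No edge joins the two pairs, so this yields nine two-seed histories. Each of them determines the original: return every vertex of the result to the first block that contains a neighbor of it. Hence there are at most $N_2/9$ originals. ∎

We now prove Lemma 5.4. Write $B=B_i$, $H=H_i$, $z=z_i$ and $z'=z_{i+1}$, and note that $n\le3H$. The graph $B_i^*$ is simple and bipartite, and all its vertices are within distance $5$ of $r$. So $G_i$ has diameter at most $11$.

**Changing the roots.** Edges inside $S$ do not affect whether an ordering is $S$-rooted, and neither does identifying vertices of $S$. Hence $z(B,V(C))=z'$. We also claim that, for every $S\ni r$,

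$$z\le z(B,S)\le b^{5(|S|-1)}z.\tag{1}$$

The first inequality is immediate. For the second, take a tree $T$ that contains $S$ and has $t\le5(|S|-1)$ edges. A random ordering starts with a fixed $\{r\}$-rooted ordering of $T$ with probability at least $b^{-t}$. Given this, it is $\{r\}$-rooted with probability $z(B,V(T))\ge z(B,S)$.

In particular, $z\le z'\le b^{15}z$.

**A random ordering.** Call the $2H$ added pendant edges of $B_i^*$ *new*. Call the other edges *old*, and identify them with the edges of $B$. Order all edges uniformly at random, and let $\pi$ be the induced ordering of $B$.

Let $J$ be the number of old edges in the shortest prefix that contains a new edge at $r$ and a new edge at $w$. Since $J$ depends only on the positions of the new edges, it is independent of $\pi$. With $(b)_j=b(b-1)\cdots(b-j+1)$, we have

$$\Pr[J\ge j]\le 2\,(b)_j/H^j.$$

An old edge that is not initial meets an earlier old edge, or meets $r$ in $B$. So if at most two edges are initial, then $\pi$ is $S$-rooted for some $S\ni r$ with $|S|\le3$. Call this property of $\pi$ the event $\mathcal E$. There are at most $b$ vertices other than $r$ in $B$, so (1) gives $\Pr[\mathcal E]\le b^{12}z$.

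**Two initial edges.** If $J=0$, then the first new edges at $r$ and at $w$ are both initial. When no other edge is initial, $\pi$ is $\{r\}$-rooted. Therefore

$$O_2/n!\le z+\Pr[J\ge1]\Pr[\mathcal E]\le 2z.$$

**One initial edge.** In this case every prefix is connected, so the first $J$ old edges contain a path from $r$ to $w$. The only such path with at most four edges is $r,x,s,y,w$. Hence either $J\ge5$ and $\mathcal E$ holds, or $J=4$ and $\pi$ is a $V(C)$-rooted ordering that starts with the edges of $C$. Thus

$$\frac{O_1}{n!}\le\frac{2b^5}{H^5}\,b^{12}z+\frac{2(b)_4}{H^4}\cdot\frac{24z'}{(b)_4}\le\frac{50z'}{H^4}.$$

Conversely, an ordering has one initial edge if it starts with $rx,xs,sy,yw$ and $\pi$ is $V(C)$-rooted. This has probability at least $n^{-4}z'\ge z'/(81H^4)$. By Lemma B.1(1),

$$\frac{z'}{54H^4}\le\frac{N_1}{n!}\le\frac{75z'}{H^4}.\tag{2}$$

**Two seeds.** Choose as the result one new edge at $r$ and one at $w$. List the other edges as singletons, in any order that induces an $\{r\}$-rooted ordering of $B$. This gives

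$$N_2\ge H^2(n-2)!\,z\ge n!\,z/9.$$

By (2) and $z'\le b^{15}z$, we have $nN_1\le225\,n!\,z/H^2\le n!\,z/162$. Hence $\rho\ge18n$, and $G_i$ is admissible. Lemma B.1(2) now gives $N_2\le9\,n!\,z$. Together with (2), this yields

$$\frac1{675}\cdot\frac{H^4z}{z'}\le\rho\le486\cdot\frac{H^4z}{z'}.$$

This completes the proof. ∎

## C Proofs of Section 6

### C.1 Proof of Lemma 6.1

We claim that $\Sigma$ fails to be a chain exactly when some relation name $R$ has non-closed attribute sets $X,Y$ such that $X\cap Y$ is closed.

Suppose that the FDs over $R$ have nested left-hand sides. If $X$ fails to be closed because of $X_i\to Y_i$, and $Y$ because of $X_j\to Y_j$, where $X_i\subseteq X_j$, then $X\cap Y$ fails because of $X_i\to Y_i$.

Conversely, suppose that every intersection of non-closed subsets of $\mathsf{att}(R)$ is non-closed. Put $Y_0=\emptyset$. While some non-closed set contains $Y_{i-1}$, let $X_i$ be the least such set and put $Y_i=X_i^+$. The FDs $X_i\to Y_i$ follow from $\Sigma$, and their left-hand sides strictly increase. For a non-closed set $W$, take the largest $i$ with $Y_{i-1}\subseteq W$. Then $X_i$ is defined, $X_i\subseteq W$ and $Y_i\not\subseteq W$. So these FDs have the same closed sets as $\Sigma$ over $R$, which proves the claim.

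Fix such $R,X,Y$, and let $Z=\emptyset^+\subseteq X\cap Y$. Fix arbitrary constants $c_A$ for $A\in Z$. For each edge $uv$ of $B$, with $u$ on the left side, $D_B$ has the $R$-fact whose value at $A$ is

$$\begin{cases}c_A& A\in Z,\\ \langle A\rangle& A\in(X\cap Y)\setminus Z,\\ \langle A,u\rangle& A\in X\setminus Y,\\ \langle A,v\rangle& A\in Y\setminus X,\\ \langle A,u,v\rangle&\text{otherwise.}\end{cases}$$

The bracketed values are fresh constants. Two distinct facts agree exactly on $X$ if their edges share the left end, exactly on $Y$ if they share the right end, and exactly on $X\cap Y$ otherwise. So they conflict exactly when their edges meet. ∎

### C.2 Proof of Lemma 6.2

In the database $D$ that we construct, $G$ is a component of the conflict graph. Consider the histories of $D$ whose restriction to $G$ has $j+1$ seeds. Let $\omega_j$ be their number, normalized so that $\omega_0=1$. Let $p_j$ be the fraction of them whose result has $\bar c$ as an answer. Indices with no such history are ignored. We will ensure the following.

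- (i) $\omega_1=\Theta(\rho n/k)$, and $\omega_j\le(2Kn/k)^j$ for all $j$.
- (ii) $|p_1-p_0|=\Theta(k^{-a})$, and $|p_j-p_0|=O(jk^{-a})$ for all $j$.
- (iii) $p_0$ is computable in polynomial time.

These suffice, because

$$\mathsf{srfreq}_{\Sigma,Q}(D,\bar c)-p_0=\frac{\sum_{j\ge1}\omega_j(p_j-p_0)}{\sum_{j\ge0}\omega_j}.$$

The denominator is $1+o(1)$, and the term $j=1$ has the required order. Since $k=K^3$, the other terms sum to $O(k^{-a}(Kn/k)^2)=o(nk^{-a-1})$, which is negligible as $\rho\ge1$.

**Preparation.** Fix a consistent database $E$ and a tuple $\bar c\in Q(E)$. Say that a database is *good* if $\bar c$ is an answer to $Q$ over it. Goodness is preserved by homomorphisms that fix the constants of $E$.

Take $R,X,Z$ from Section C.1. All $R$-facts of $E$ agree on $Z$, and we use their values as the constants $c_A$. If there are no such facts, any values will do. Let $g$ be an $R$-fact with the values $c_A$ on $Z$ and its own distinct fresh constants elsewhere. Let $U$ be the set of facts of $E$ over unconstrained relation names.

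**Case 1: $U\cup\{g\}$ is not good.** Choose a minimal $P\subseteq E\setminus U$ such that $U\cup\{g\}\cup P$ is good. Pick $f\in P$, and let $R'$ be its relation name.

Since $R'$ is constrained, it has an attribute $A$ such that $\mathsf{att}(R')\setminus\{A\}$ is not closed. If $R'=R$, we take $A\in X^+\setminus X$, so that $A\notin Z$. Let $f_1,f_2$ be copies of $f$ with distinct fresh values at $A$, and put

$$D_0=U\cup\{g\}\cup P\cup\{f_1,f_2\}.$$

The facts $f_1$ and $f_2$ conflict with each other, and with the same set $P'\subseteq P$, which contains $f$. There are no other conflicts in $D_0$.

Let $\beta(L)$ be the sum of $\binom{L+\ell}{\ell}$ over the histories of $D_0$, where $\ell$ is the length. Let $\alpha(L)$ be the same sum over the histories with a good result. Both are fixed polynomials in $L$.

*The rational function $p=\alpha/\beta$ is not constant.* Suppose first that $P'=\{f\}$. Then the conflicts form a triangle, which has nine histories of length two and three of length one. Each vertex survives in two of the former and one of the latter. The result is good if $f$ survives. By the minimality of $P$, it is not good if no vertex of the triangle survives. So, for some $\kappa\in\{1,2,3\}$,

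$$p(L)=\kappa\,\frac{2\binom{L+2}{2}+(L+1)}{9\binom{L+2}{2}+3(L+1)}=\frac{2\kappa(L+3)}{9L+24},$$

which is not constant.

Suppose next that $|P'|\ge2$. A result that contains $f_1$ or $f_2$ maps homomorphically to $U\cup\{g\}\cup(P\setminus P')\cup\{f\}$, so by minimality it is not good. Hence a result is good exactly when it contains $P'$. Such histories exist and have length at most two. There is also a history of length $|P'|+1\ge3$. Thus $\alpha\ne0$ and $\deg\alpha<\deg\beta$, so again $p$ is not constant.

Since $p$ is bounded and not constant, its derivative has absolute value $\Theta(L^{-a})$ as $L\to\infty$, for some integer $a>0$.

*The database.* Let $B$ be a bipartite graph whose line graph is the disjoint union of $G$ and $k$ single edges. Put $D=D_0\cup D_B$. An $R$-fact of $D_0$ and a fact of $D_B$ agree exactly on the closed set $Z$, so they do not conflict.

Every result $I$ contains $g$. Send each fresh constant of $D_B$ to the value of $g$ at the same attribute. This maps $I$ homomorphically to $I\cap D_0$. So $I$ is good exactly when $I\cap D_0$ is good.

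Put $L_j=k+n-1-j$, which lies in $[k,2k]$. By interleaving, the number of histories of $D$ with $j+1$ seeds in $G$ is

$$N_{j+1}\cdot3^k\cdot\frac{L_j!}{(n-1-j)!}\cdot\beta(L_j),$$

and $p_j=p(L_j)$. This gives (iii), and (ii) follows from the mean value theorem. For (i), Lemma 5.1 and the monotonicity of $\beta$ give $\omega_j\le(Kn/k)^j$, while

$$\omega_1=\rho\cdot\frac{n-1}{L_0}\cdot\frac{\beta(L_0-1)}{\beta(L_0)}=\Theta(\rho n/k).$$

**Case 2: $U\cup\{g\}$ is good.** Let $B$ be a bipartite graph whose line graph is the disjoint union of $G$ and a $k$-clique, the latter coming from a star. Put $D=U\cup D_B$.

The database $U$ is not good, because $Q$ mentions a constrained relation name. For every $f\in D_B$, the database $U\cup\{f\}$ is good, being a homomorphic image of $U\cup\{g\}$. So a result is good exactly when it contains a fact of $D_B$.

*The clique.* Let $\beta(L)$ now be the sum of $\binom{L+\ell}{\ell}$ over the histories of the $k$-clique. Let $\theta(L)$ be the share of this sum that comes from histories with an empty result.

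For $k\ge2$, the number $h(k,\ell)$ of histories of length $\ell$ satisfies

$$h(k,\ell)=k\,h(k-1,\ell-1)+\tbinom k2\,h(k-2,\ell-1).$$

The number of those with an empty result satisfies the same recurrence. So $\theta(L)$ is computable in polynomial time.

We claim that $1/4\le\theta(L)\le1/3$. A history of the clique begins in one of three ways:

$$(\emptyset;\{u,v\},\dots),\qquad(\{u\};\{v\},\dots),\qquad(\{u\};\{v,v'\},\dots).$$

For each length, there are twice as many histories of the second kind as of the first. The third kind maps injectively into the first, by rewriting the beginning as $(\emptyset;\{v,v'\},\{u\},\dots)$. This increases the length, so it does not decrease the weight. The claim follows.

*The estimates.* By interleaving,

$$\omega_j=\frac{N_{j+1}}{N_1}\cdot\frac{\beta(n-1-j)}{\beta(n-1)}.$$

Every history of the clique has length between $(k-1)/2$ and $k-1$. Also, $\binom{L-1+\ell}{\ell}/\binom{L+\ell}{\ell}=L/(L+\ell)$. Hence, for $1\le L\le n$,

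$$\frac{L}{2k}\le\frac{\beta(L-1)}{\beta(L)}\le\frac{2L}{k}.$$

Together with Lemma 5.1, this gives (i).

Let $\varepsilon_j$ be the fraction of the $(j+1)$-seed histories of $G$ that have an empty result. Then $p_j=1-\varepsilon_j\,\theta(n-1-j)$. By Lemma B.1 and admissibility, $\varepsilon_0=1/3$ and $\varepsilon_1\le1/18+1/9=1/6$. This gives (iii), and also

$$p_1-p_0\ge\frac13\cdot\frac14-\frac16\cdot\frac13=\frac1{36}.$$

So (ii) holds with $a=0$. ∎

### C.3 Proof of Lemma 6.3

By interleaving, the number of histories of $D_m$ with $j_i+1$ seeds in the $i$-th copy of $G$ is

$$3^k\,\Big(L-\sum_i j_i\Big)!\ \prod_{i=1}^m\frac{N_{j_i+1}}{(n-1-j_i)!}.$$

These histories have length $L-\sum_ij_i$. The term with all $j_i=0$ equals $V$. Each of the $m$ terms with $\sum_ij_i=1$ equals $V\rho(n-1)/L$, which gives the lower bound.

Since $L-\sum_ij_i\ge k$, every term is at most $V\prod_i(N_{j_i+1}/N_1)(n/k)^{j_i}$. Finally, Lemma 5.1, together with $k=K^3$ and $1\le\rho\le K$, gives

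$$\sum_{j\ge0}\frac{N_{j+1}}{N_1}\Big(\frac nk\Big)^j\le1+\frac{\rho n}{k}+2\Big(\frac{Kn}{k}\Big)^2\le1+\frac{2\rho n}{k}\le2.$$

Raising this to the $m$-th power gives the upper bounds. ∎
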